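# MINIMAX RISK OF MINIMUM VARIANCE ASSET ALLOCATION UNDER BOUNDED INTRADAY VARIATION OF THE WHOLE COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study minimum variance portfolios of $M$ assets built from $N$ intraday returns, with $M$ comparable to $N$. The usual time variation adjustment assumes that the instantaneous covariance changes by a scalar factor. We let the whole matrix change, without smoothness, and react to past returns. We assume that the innovations have independent sub-Gaussian entries and that the instantaneous covariance never exceeds $a$ times its daily average. We also assume that the integrated covariance is close to one of quasi-polynomially many unknown matrices fixed before the day starts.

The minimax ratio of realized to optimal variance is then $1/(1-aM/N)$, up to an error $N^{-1/2+\epsilon}$, when $aM/N$ stays below one. It is infinite when $aM/N$ stays above one. For nonrandom covariances with a piecewise constant volatility profile $w_k$, shared by the market and the optimal portfolio, the minimax ratio is $\sum_k w_k/(1-Mw_k)$, provided that $Mw_k$ stays below one and $a$ is large enough. One reweighted realized covariance, computed by a concave program without tuning, attains both values. We also show that the assumption on the integrated covariance cannot simply be dropped.

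## 1. INTRODUCTION

The global minimum variance portfolio (GMVP) of Markowitz's theory [1] depends only on the covariance matrix of the returns. If that matrix is replaced by the sample covariance of $N$ i.i.d. Gaussian returns on $M<N$ assets, the portfolio variance is inflated by about $1/(1-M/N)$ [2]. The minimax theory of least squares shows that no rule does better for every covariance [3]. Shrinkage helps when the covariance has a favourable spectrum [4–6].

High frequency data provide many returns in a short period, but these returns are not identically distributed. The target becomes the integrated covariance (ICV), and its standard estimator is the realized covariance (RCV). Zheng and Li [7] showed that the spectrum of RCV depends on the volatility path. For covariances that change by a scalar factor, they removed this dependence with the time variation adjusted realized covariance (TVARCV). Yu, Rubio and McKay [8] found numerically that time variation increases the risk of the RCV portfolio. They proposed a shrinkage TVARCV estimator and gave a deterministic equivalent and a consistent estimator for its risk.

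The scalar model excludes changing correlations, and it excludes sectors whose volatilities move separately. Later work allows piecewise scalar variation [9], sparsity assumptions [10], or parametric BEKK dynamics [11]. Deterministic equivalents are also known for independent samples with different covariances [12, 13]. To our knowledge, these results leave open how much risk matrix-valued time variation must add, and which adjustment adds the least. Dependence of volatility on past returns, which we call *feedback*, is a further obstacle, because it destroys the independence behind leave-one-out arguments.

We answer both questions in the minimax sense, under the assumptions of Section 4.2.

- If the instantaneous covariance is at most $a$ times its daily average, the worst case is that of $N/a$ i.i.d. returns. This holds even with feedback, as long as feedback has few ways to change the daily total.
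- In the same setting, the risk formula of [8], with $N/a$ in place of $N$, becomes an upper bound for a new shrinkage estimator. This needs an effective dimension below $N/a$.
- Without feedback, we find the exact price of a piecewise constant intraday volatility profile.

No bound on the eigenvalues of the ICV is needed, so strong factors are allowed.

The closest precedent for our estimator is due to Niu, Liao, Ling and Mahoney [14]. They remove the inversion bias of i.i.d. row sampling with weights built from population leverage scores. Our weights use the returns alone and solve an equation of adaptive TAP form [15]. We analyse them through a matrix martingale, with no leave-one-out step. This approach draws on rank-one potential arguments [16] and on resolvent martingales for Wigner matrices [17].

## 2. MODEL AND PROBLEM FORMULATION

Let $(\mathcal F_k)$ be a filtration. The intraday returns are
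$$y_k=\Theta_k^{1/2}z_k\in\mathbb R^M,\qquad k=1,\dots,N. \tag{1}$$
The instantaneous covariance $\Theta_k\succeq0$ is predictable, that is, $\mathcal F_{k-1}$-measurable. The innovation $z_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Its entries are independent, with mean zero and variance one.

The ICV is $\Sigma=\sum_k\Theta_k$, assumed positive definite. We bound the time variation by
$$\Theta_k\preceq \frac aN\,\Sigma,\qquad k=1,\dots,N, \tag{2}$$
where $a\ge1$. The model of [8] is the case $\Theta_k=w_k\Sigma$.

A portfolio is a vector $v$ with $v^T\mathbf 1=1$. Its realized variance and its relative risk are
$$\sigma_P^2(v)=v^T\Sigma v,\qquad \mathcal L(v)=\sigma_P^2(v)\cdot\mathbf 1^T\Sigma^{-1}\mathbf 1\ \ge 1 .$$
For $\rho\ge0$ put
$$v_\rho=\frac{(\Sigma+\rho I)^{-1}\mathbf 1}{\mathbf 1^T(\Sigma+\rho I)^{-1}\mathbf 1}.$$
Then $v_0$ is the GMVP, and $\sigma_P^2(v_0)$ is the minimum variance (MV) bound. A *rule* is a possibly randomized map from $Y=[y_1,\dots,y_N]$ to a portfolio.

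We also use two intraday profiles, one for the market and one for the GMVP:
$$w_k=\frac1M\operatorname{tr}(\Sigma^{-1}\Theta_k),\qquad s_k=\frac{v_0^T\Theta_kv_0}{v_0^T\Sigma v_0}. \tag{3}$$
Each sums to one. In the scalar model both equal the coefficients $w_k$ of [8].

## 3. RCV AND TVARCV PERFORMANCE UNDER MATRIX TIME VARIATION

The two existing estimators are
$$\hat\Sigma^{\rm RCV}=YY^T,\qquad \hat\Sigma^{\rm TVARCV}=\frac{\operatorname{tr}(YY^T)}N\sum_k\frac{y_ky_k^T}{\|y_k\|^2}.$$
Both can be poor under (2), even for Gaussian returns with nonrandom $\Theta_k$.

**Proposition 1.** *(Failure of the Existing Estimators)*

*(a) Let $a\ge2$, and let $M,N$ be even. For every rule that depends only on $\hat\Sigma^{\rm TVARCV}$ and every $t$, some model satisfying (2) has $P(\mathcal L\ge t)\ge1/2$.*

*(b) Let $a>2$, $M/N\to c\in(0,1/a)$ and $\alpha=1/(1-ac)$. For each $p\in[0,1]$, some sequence of models satisfying (2) gives the RCV portfolio the relative risk*
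$$\frac{1-p+p\alpha^3}{(1-p+p\alpha)^2}+o_P(1). \tag{4}$$

*Proof.* (a) Let $\Sigma=2\operatorname{diag}(\theta I_{M/2},(1-\theta)I_{M/2})$. Spread the first block evenly over the first half of the day, and the second block over the second half. The norms of the returns are independent of their directions. Replacing $\theta$ by $1-\theta$ changes neither the law of the directions nor that of $\operatorname{tr}(YY^T)$. Hence TVARCV has the same law in both models.

The two variances of any portfolio $v$ average to $\|v\|^2\ge1/M$. Both MV bounds equal $4\theta(1-\theta)/M$. Taking $\theta$ small proves the claim.

(b) Let $\Sigma=I$ and $n=\lceil N/a\rceil$. Let $P$ be an orthogonal projection of rank $M-1$ with $\mathbf 1^TP\mathbf 1=pM$. Take $\Theta_k=P/n$ for $k\le n$, and $\Theta_k=(I-P)/(N-n)$ afterwards. RCV is the direct sum of a normalized Wishart matrix $S$ and a scalar tending to one. For a unit vector $x$, the standard Wishart limits are $x^TS^{-1}x\to\alpha$ and $x^TS^{-2}x\to\alpha^3$. These give (4). ∎

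The limit (4) equals $\alpha$ at $p=1$. Its logarithmic derivative there is $(1-\alpha^{-1})(\alpha^{-2}+\alpha^{-1}-1)$. So it exceeds $\alpha$ for some $p$ whenever $ac>(3-\sqrt5)/2$. At $p=1/(1+\alpha)$ it exceeds $\alpha^2/4$. The estimator of the next section has limiting risk at most $\alpha$ in all these models.

## 4. RISK BOUNDS AND MINIMAX ALLOCATION FOR THE TIME-VARYING GMVP FRAMEWORK

### 4.1. Equalized RCV estimator

Fix a nonrandom $\rho\ge0$. The *equalized RCV* is
$$\hat\Sigma_\rho=\sum_{k=1}^N\hat d_k\,y_ky_k^T+\rho I,$$
where the weights $\hat d_k>0$ solve
$$\hat d_k\big(1-\hat d_k\,y_k^T\hat\Sigma_\rho^{-1}y_k\big)=1,\qquad k=1,\dots,N. \tag{5}$$
The portfolio is $\hat v_\rho=\hat\Sigma_\rho^{-1}\mathbf 1/(\mathbf 1^T\hat\Sigma_\rho^{-1}\mathbf 1)$. If (5) has no unique positive solution, we use $\mathbf 1/M$. The rule needs neither $a$ nor the profiles.

To compute the weights, take $\lambda\in(0,\infty)^N$, put $D=\operatorname{diag}(\lambda)^{-1}$, and define
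$$\Pi(\lambda)=D-DY^T(YDY^T+\rho I)^{-1}YD .$$
For $\rho>0$ this equals $(\operatorname{diag}(\lambda)+Y^TY/\rho)^{-1}$. Therefore
$$0\preceq\Pi(\lambda)\preceq D,\qquad \Pi(\lambda')-\Pi(\lambda)=-\Pi(\lambda')\operatorname{diag}(\lambda'-\lambda)\Pi(\lambda). \tag{6}$$
By continuity, (6) also holds at $\rho=0$ when $Y$ has rank $M$. The function
$$\Phi(\lambda)=\log\det(YDY^T+\rho I)+\sum_k(\log\lambda_k-\lambda_k)$$
has gradient $(\Pi_{kk}-1)_k$ and Hessian $-\Pi\circ\Pi\preceq0$, where $\circ$ is the entrywise product. So (5) says that $(1/\hat d_k)_k$ maximizes the concave function $\Phi$.

### 4.2. Realized variance of the equalized portfolio

Fix a constant $K\ge2$. We assume:

(**A1**) $M\le KN$, and every entry $z$ of every $z_k$ satisfies $E\exp(z^2/K^2)\le2$.

(**A2**) Condition (2) holds almost surely, with $a\le K$.

(**A3**) There is an $\mathcal F_0$-measurable list $\mathcal G$ of at most $\exp((\log N)^K)$ positive definite matrices such that, almost surely, $(1-1/N)\Gamma\preceq\Sigma\preceq\Gamma$ for some $\Gamma\in\mathcal G$.

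The investor does not know $\mathcal G$. Assumption (A3) restricts only the daily total. It holds in each of the following cases.

- The covariance path is independent of the innovations. We then include it in $\mathcal F_0$.
- The ICV is fixed in advance, as in [8], and arbitrary feedback decides how it is spread over the day.
- $\Theta_k=\sum_{j\le r}h_{jk}\Gamma_j$, with $r$ bounded, fixed $\Gamma_j\succeq0$, and arbitrary predictable $h_{jk}\ge0$ whose daily totals lie in $[N^{-K},N^K]$. A geometric grid for the totals gives $\mathcal G$ for large $N$.

It does not cover models such as BEKK, in which past returns move all entries of the ICV freely.

Fix $\epsilon\in(0,1/2)$ and write $\epsilon_N=N^{-1/2+\epsilon}$. *With overwhelming probability* (w.o.p.) means with probability at least $1-\exp(-N^\delta)$ for $N\ge N_0$. Here $\delta>0$ and $N_0$ depend only on $K$ and $\epsilon$. Define
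$$\gamma_i=\frac aN\operatorname{tr}\Big[\big(\Sigma(\Sigma+\rho I)^{-1}\big)^i\Big],\qquad i=1,2 .$$

**Theorem 1.** *(Risk Bound under Matrix Time Variation and Feedback) Assume (A1)–(A3), and suppose that $\gamma_1\le1-1/K$ almost surely. Then w.o.p. (5) has a unique positive solution, and*
$$\sigma_P^2(\hat v_\rho)\le\Big(\frac1{1-\gamma_2}+\epsilon_N\Big)\sigma_P^2(v_\rho),\qquad 
\left|\frac{\mathbf 1^T\hat\Sigma_\rho^{-1}\mathbf 1}{\mathbf 1^T(\Sigma+\rho I)^{-1}\mathbf 1}-1\right|\le\epsilon_N. \tag{7}$$

For $a=1$, the quantity $\sigma_P^2(v_\rho)/(1-\gamma_2)$ is the deterministic equivalent in [8, Theorem 1], with $\rho=\rho_M/\kappa_M$ in that paper's notation. Positive $\rho$ permits $M>N$. For $\rho=0$ we have $\gamma_1=\gamma_2=aM/N$, and the second part of (7) gives a consistent estimator of the MV bound.

Without feedback we can identify the risk itself, and $aM/N$ may exceed one. Let $J$ be the $N\times N$ matrix with entries $J_{jk}=\operatorname{tr}(\Sigma^{-1}\Theta_j\Sigma^{-1}\Theta_k)$.

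**Theorem 2.** *(Deterministic Equivalence) Assume (A1) and (A2). Let the $\Theta_k$ be nonrandom, with $\max_kMw_k\le1-1/K$. Then w.o.p.*
$$\big|\mathcal L(\hat v_0)-s^T(I-J)^{-1}\mathbf 1\big|\le\epsilon_N .$$

### 4.3. Minimax realized variance

We say that a class of models has *minimax risk $r$, attained by $\hat v_0$*, if both of the following hold.

1. In every model of the class, $\mathcal L(\hat v_0)\le r+\epsilon_N$ w.o.p.
2. For every rule $\tilde v$, some Gaussian model of the class with nonrandom $\Theta_k$ has $\mathcal L(\tilde v)\ge r-\epsilon_N$ w.o.p.

The minimax risk is *infinite* if the second statement holds for every $r$.

**Theorem 3.** *(Exact Price of Time Variation)*

*(a) If $aM/N\le1-1/K$, the class of all models satisfying (A1)–(A3) has minimax risk*
$$\frac1{1-aM/N}, \tag{8}$$
*attained by $\hat v_0$. If $aM/N\ge1+1/K$, its minimax risk is infinite.*

*(b) Fix a probability vector $w$ that takes each of its values at least $N/a$ times. Consider all models with nonrandom $\Theta_k$ that satisfy (A1) and (A2) and whose two profiles (3) both equal $w$. If $\max_kMw_k\le1-1/K$, this class has minimax risk*
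$$\sum_{k=1}^N\frac{w_k}{1-Mw_k}, \tag{9}$$
*attained by $\hat v_0$. If $\max_kMw_k\ge1+1/K$, its minimax risk is infinite.*

A flat profile gives the i.i.d. value $1/(1-M/N)$, however the correlations move within (2). Every other profile costs strictly more, by convexity. The experiments in [8] use $N=2M$, with a flat profile and with U-shaped profiles $Nw_k\in\{3/2,1/2\}$ and $Nw_k\in\{7/4,1/4\}$. For $a\ge2$, (9) gives $2$, $10/3$ and $50/7$ respectively.

Some restriction of the type (A3) is necessary. Without it, (8) is false for small $M/N$.

**Proposition 2.** *(Unrestricted Feedback into the ICV) There is $\delta_0>0$ with the following property. For every large even $N$, every $M\ge3$ and every rule, some model with Gaussian innovations satisfies (2) with $a=5$ and has $P(\mathcal L\ge1+\delta_0)\ge1/3$.*

## 5. PROOFS

We construct a matrix martingale $Q_k$ that starts at the population inverse. Its terminal value turns out to be close to $\hat\Sigma_\rho^{-1}$. The risk is then read off from the growth of $Q_k^2$.

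### 5.1. Reduction and notation

Put $b=N^{\epsilon_0}$, where $\epsilon_0$ is a small absolute multiple of $\epsilon$. The letter $C$ denotes absolute constants, and $C_K$ denotes constants depending on $K$. We write $\eta$ for any quantity of the form $b^CN^{-1/2}$. Every such quantity below is $o(\epsilon_N)$ once $\epsilon_0$ is small enough.

Condition on $\mathcal F_0$ and fix $\Gamma\in\mathcal G$. Set $\Theta_k=0$ from the first $k$ at which $\Theta_k\preceq a\Gamma/N$ or $\sum_{j\le k}\Theta_j\preceq\Gamma$ fails. This change is predictable. It has no effect on the event that (A3) holds with this $\Gamma$. The estimates below fail with total probability at most $e^{-b}$, so we may finish with a union bound over $\mathcal G$.

Change coordinates by $\Gamma^{-1/2}$, which leaves (5) and $\Pi$ unchanged. The regularizer becomes $\Psi=\rho\Gamma^{-1}$, and the budget vector becomes $u=\Gamma^{-1/2}\mathbf 1$. We now have
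$$\Theta_k\preceq\frac aNI,\qquad R_k:=I-\sum_{j\le k}\Theta_j\succeq0 .$$
On the event of interest, $\|R_N\|\le1/N$.

Let $X_k=y_ky_k^T-\Theta_k$, so that $E_{k-1}X_k=0$. For predictable $A$ and $p\ge2$, the Hanson–Wright inequality [18] gives
$$\big(E_{k-1}|\operatorname{tr}AX_k|^p\big)^{1/p}\le\frac{C_Kp\|A\|_F}N,\qquad \big(E_{k-1}|y_k^TAy_k|^p\big)^{1/p}\le\frac{C_Kp\|A\|_1}N. \tag{10}$$
Here $\|\cdot\|_1$ is the trace norm.

Write $Z\prec\beta$ if $(E\|Z\|^p)^{1/p}\le(pb)^C\beta$ for all $p\ge2$ and large $N$, using the operator norm for matrices. This relation respects products and maxima of polynomially many terms. By Markov's inequality with $p=b$, it implies $\|Z\|\le b^C\beta$ outside an event of probability $b^{-b}$.

Matrix martingale differences satisfy the Schatten norm inequality [19]
$$\Big(E\big\|\textstyle\sum_kZ_k\big\|_{S_p}^p\Big)^{2/p}\le(p-1)\sum_k\big(E\|Z_k\|_{S_p}^p\big)^{2/p},\qquad p\ge2 .$$
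Hence scalar or $N\times N$ martingale differences $Z_k\prec\beta$ have partial sums $\prec\sqrt N\beta$.

Call $\nu_k$ *negligible* if it is a martingale difference $\prec N^{-1}$ plus a term $\prec N^{-3/2}$. Its partial sums are then $O(\eta)$ w.o.p. This remains true after multiplication by bounded predictable factors.

Finally, $Y\prec1$. Indeed, (10) gives $E_{k-1}\exp(N(x^Ty_k)^2/C_K)\le2$ for each unit vector $x$. Multiplying over $k$ and using a net of $9^M$ points yields $P(\|Y\|^2>t)\le9^M2^Ne^{-Nt/C_K}$.

### 5.2. The precision martingale

Define
$$Q_0=(I+\Psi)^{-1},\qquad Q_k=Q_{k-1}-Q_{k-1}X_kQ_{k-1},\qquad \ell_k=y_k^TQ_{k-1}y_k .$$
The matrices $Q_k$ stay positive definite as long as $\ell_k<1$. Put $B=4K$. Let $\tau$ be the first $k$ at which one of the conditions
$$\ell_k\le1-1/B,\qquad \operatorname{tr}Q_k^2\le BN,\qquad\|Q_k\|\le b \tag{11}$$
fails, with $\tau=\infty$ if none does.

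We consider only steps $k\le\min(\tau,N)$, a predictable restriction, and set later increments to zero. Within step $k$ we write $Q,\Theta,X,y$ for $Q_{k-1},\Theta_k,X_k,y_k$. Let
$$t_k=\frac aN\operatorname{tr}(\Theta Q^2)\le\frac{a^2B}N .$$

**Lemma 1.** *Let $U$ and $V$ be predictable and symmetric, with $\|U\|\le b$, $V\succeq0$ and $\operatorname{tr}(QVQ)\le b^2$. Then, with $\nu_k$ negligible,*
$$\operatorname{tr}(UQ_kVQ_k)=\operatorname{tr}(UQVQ)+\operatorname{tr}(\Theta QUQ)\operatorname{tr}(\Theta QVQ)+\nu_k .$$

*Proof.* Put $\tilde U=QUQ$ and $\tilde V=QVQ$. The increment equals
$$-2\operatorname{tr}(\tilde VUQX)+(y^T\tilde Uy)(y^T\tilde Vy)-2y^T\tilde U\Theta\tilde Vy+\operatorname{tr}(\tilde U\Theta\tilde V\Theta).$$
By (10), the first term is a martingale difference $\prec N^{-1}$, and the last two are $\prec N^{-2}$. The second term is
$$\operatorname{tr}(\Theta\tilde U)\operatorname{tr}(\Theta\tilde V)+\operatorname{tr}(\Theta\tilde U)\operatorname{tr}(\tilde VX)+\operatorname{tr}(\tilde UX)\,y^T\tilde Vy .$$
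Here the middle term is a martingale difference $\prec N^{-1}$, and the last is $\prec N^{-3/2}$. ∎

**Lemma 2.** *The following hold w.o.p. for $k\le\min(\tau,N)$.*

*(a) For a given $\mathcal F_j$-measurable $V\succeq0$ and all $k\ge j$,*
$$\operatorname{tr}(VQ_k^2)\le\operatorname{tr}(VQ_j^2)\exp\Big(\sum_{j<l\le k}t_l+\eta\Big)\le C_K\operatorname{tr}(VQ_j^2).$$

*(b) $|u^T(Q_k-Q_0)u|\le\eta\,u^TQ_0u$.*

*(c) If $\ell_k<1$, then $\|Q_k\|<b$.*

*Proof.* (a) Assume $V\neq0$, and apply Lemma 1 to $I$ and $V/\operatorname{tr}(VQ^2)$. Since $\Theta\preceq aI/N$,
$$\operatorname{tr}(VQ_k^2)/\operatorname{tr}(VQ^2)\le1+t_k+\nu_k\le e^{t_k+\nu_k}.$$
Multiply these inequalities.

(b) The increments are $-\operatorname{tr}(Quu^TQX)$. Multiply them by the predictable indicator of $\|Qu\|^2\le b\|Q_0u\|^2$, which equals one w.o.p. by (a). They are then martingale differences $\prec\|Q_0u\|^2/N$. It remains to note that $\|Q_0u\|^2\le u^TQ_0u$.

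(c) Fix an integer $m>2/\epsilon_0$, and put $\phi_k=\operatorname{tr}Q_k^m$. Let $g=Qy$ and $S_x=Q+Q\Theta Q-xgg^T$. Then $S_1=Q_k$ and $S_0\preceq2Q$. If $\ell_k<1$, then $S_x\succeq0$ on $[0,1]$.

The functions $\mu_i(x)=g^TS_x^ig$ are nonnegative. They are also nonincreasing, because $\mu_i'=-\sum_{j+l=i-1}\mu_j\mu_l$. By Hölder's inequality,
$$\frac{d^2}{dx^2}\operatorname{tr}S_x^m=m\sum_{j+l=m-2}\mu_j(x)\mu_l(x)\le m^2\mu_0(0)\mu_{m-2}(0).$$
Convexity gives $\operatorname{tr}S_0^m\le\phi_{k-1}+m\operatorname{tr}(S_0^{m-1}Q\Theta Q)$. Taylor's formula therefore yields
$$\phi_k-\phi_{k-1}\le-m\operatorname{tr}(QS_0^{m-1}QX)+m^2(y^TQ^2y)(y^TQS_0^{m-2}Qy).$$

Hölder's inequality for Schatten norms gives $\operatorname{tr}(QS_0^{m-2}Q)\le2^m\phi_{k-1}$ and $\operatorname{tr}(QS_0^{m-1}Q)\le2^mb\,\phi_{k-1}$. After division by $\phi_{k-1}$, both terms on the right are $\prec N^{-1}$. The first has conditional mean zero. By (10) and (11), the second has conditional mean at most $C_{K,m}/N$.

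Hence $\log(\phi_k/\phi_0)\le C_{K,m}+\eta$. Since $\phi_0\le KN$, we get $\|Q_k\|=O(N^{1/m})<b$. ∎

### 5.3. The estimator tracks the martingale

**Lemma 3.** *On the event $\{\tau=\infty,\ \|R_N\|\le1/N\}$, w.o.p. (5) has a unique positive solution and $\|\hat\Sigma_\rho-Q_N^{-1}\|\le\eta$.*

*Proof.* For $k<\tau$ put $d_k=1/(1-\ell_k)\in[1,B]$, and let $D=\operatorname{diag}(d_k)$. These weights are not observable. We show that they nearly solve (5), and that (5) is stable.

*Step 1: the inverse of $Q_N$.* We have $(Q-Qyy^TQ)^{-1}=Q^{-1}+d_kyy^T$. With $F=I+d_kyy^TQ$, Woodbury's formula gives
$$Q_k^{-1}=Q^{-1}+d_kyy^T-F\Theta^{1/2}(I+\Theta^{1/2}QF\Theta^{1/2})^{-1}\Theta^{1/2}F^T .$$
Since $QF\succeq0$, the last product equals $F\Theta F^T$ up to an error $\prec N^{-2}$. Moreover $F\Theta F^T=\Theta+yh_k^T+h_ky^T$, where
$$h_k=d_k\Theta Qy+\tfrac12d_k^2(y^TQ\Theta Qy)\,y\prec N^{-1}.$$
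Sum over $k$ and use $\|\sum_ky_kh_k^T\|\le\|Y\|(\sum_k\|h_k\|^2)^{1/2}$. This gives
$$A:=\Psi+YDY^T=Q_N^{-1}+O(\eta). \tag{12}$$
As $\|Q_N\|\le b$, the matrix $A$ is invertible and $A^{-1}=Q_N+O(\eta)$.

*Step 2: the equation is nearly satisfied.* Write $\Pi=D-DY^TA^{-1}YD$. Let $Z_k$ be the predictable $M\times N$ matrix whose $j$th column is $d_jQ_{k-1}y_j$ for $j<k$, and zero otherwise. Put
$$\xi_k=Z_k^Ty_k,\qquad \Omega_k=Z_k^T\Theta_kZ_k,\qquad H_k=\xi_k\xi_k^T-\Omega_k .$$
Then $E_{k-1}H_k=0$, $\|\xi_k\|_\infty\prec N^{-1/2}$ and $\Omega_k\prec N^{-1}$. With $e_k$ the coordinate vectors of $\mathbb R^N$, define
$$W_0=I,\qquad W_k=W_{k-1}+H_k-\xi_ke_k^T-e_k\xi_k^T .$$

For $k<\tau$, let $\Pi_k$ agree with $D-DY^TQ_kYD$ on the leading $k\times k$ block and with $I$ elsewhere. On the leading $(k-1)\times(k-1)$ block, its increment is exactly $H_k$. For the new row and column we use
$$d_kQ_ky_k=Qy_k+d_kQ\Theta Qy_k. \tag{13}$$
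This shows that the increments of $\Pi_k$ and $W_k$ differ by $h'_ke_k^T+e_kh_k'^T$, for a vector $h_k'\prec N^{-1}$. Consequently $\Pi_k-W_k\prec N^{-1/2}$ and $W_k\prec1$ for $k<\tau$. By Step 1, $\Pi=W_N+O(\eta)$.

Each entry of $W_N-I$ is a sum of martingale differences $\prec N^{-1}$ and at most one term $\prec N^{-1/2}$. Hence
$$\max_{i,j}|\Pi_{ij}-\delta_{ij}|\le\eta. \tag{14}$$

*Step 3: the Hessian has a triangular factorization.* Put $\zeta_k=\xi_k\circ\xi_k$. The $k$th row of $W_{k-1}$ is $e_k^T$, and $\xi_k$ is supported on indices below $k$. Therefore
$$W_k\circ W_k-W_{k-1}\circ W_{k-1}=2W_{k-1}\circ H_k+H_k\circ H_k+\zeta_ke_k^T+e_k\zeta_k^T .$$
We use the inequalities $\|S\circ S'\|\le\|S\|\|S'\|$ and $\|S\circ\xi\xi^T\|\le\|S\|\|\xi\|_\infty^2$. They show that $H_k\circ H_k-\zeta_k\zeta_k^T\prec N^{-2}$. They also show that the martingale difference $W_{k-1}\circ H_k$ is $\prec N^{-1}$. Summing over $k$ gives
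$$\Pi\circ\Pi=(I+T)(I+T)^T+O(\eta), \tag{15}$$
where $T=[\zeta_1,\dots,\zeta_N]$ is strictly upper triangular.

By (10), (11) and (13), $\|d_jQ_jy_j\|\le C_K$ w.o.p. Lemma 2(a) with $V=y_jy_j^T$ then bounds every column of every $Z_k$ by $C_K$. Thus $E_{k-1}\|\zeta_k\|^2\le C_K/N$. Since $\|\zeta_k\|^2\prec N^{-1}$, it follows that $\|T\|_F^2\le C_K$ w.o.p.

The singular values $\sigma_i$ of $I+T$ have product one, so
$$\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|T\|_F^2 .$$
Every term is nonnegative. This gives Carleman's bound $\sigma_{\min}^2\ge\exp(-1-\|T\|_F^2)$. By (15),
$$\mathcal H:=\Pi\circ\Pi\succeq I/C_K. \tag{16}$$

*Step 4: an exact solution.* By (14) and $\|\Pi\|\le B$, each row of $\mathcal H-I$ has Euclidean norm at most $\eta$. The identity $\mathcal H^{-1}x=x-(\mathcal H-I)\mathcal H^{-1}x$ and (16) then give $\|\mathcal H^{-1}x\|_\infty\le b^C\|x\|_\infty$.

Let $\lambda=(1/d_k)_k$ and $\|x\|_\infty\le1/(2B)$. By (6),
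$$\operatorname{diag}\Pi(\lambda+x)=\operatorname{diag}\Pi-\mathcal Hx+r(x),\qquad\|r(x)\|_\infty\le2B^3\|x\|_\infty^2 .$$
The continuous map $x\mapsto\mathcal H^{-1}(\operatorname{diag}\Pi-\mathbf 1+r(x))$ therefore sends a cube of radius $b^CN^{-1/2}$ into itself. A Brouwer fixed point solves (5), with $\max_k|\hat d_k-d_k|\le\eta$.

By (6) and (16), the Hessian of the concave function $\Phi$ is negative definite at this solution. So there is no other solution. Finally, $\hat\Sigma_\rho=A+O(\eta)$, and (12) completes the proof. ∎

If $\hat\Sigma_\rho=Q_N^{-1}+E$, then $\hat\Sigma_\rho^{-1}=(I+Q_NE)^{-1}Q_N$. On the event of Lemma 3, Lemma 2(b) therefore gives
$$\|\hat\Sigma_\rho^{-1}u\|=(1+O(\eta))\|Q_Nu\|,\qquad u^T\hat\Sigma_\rho^{-1}u=(1+O(\eta))\,u^TQ_0u. \tag{17}$$

### 5.4. Proof of Theorem 1

Put $\gamma_i^0=\frac aN\operatorname{tr}Q_0^i$. On the event of interest, $\Sigma=I-R_N$ and $\Sigma+\Psi=Q_0^{-1}-R_N$. Hence $\gamma_i^0=\gamma_i+O(1/N)$, and
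$$\sigma_P^2(v_\rho)=(1+O(1/N))\frac{\|Q_0u\|^2}{(u^TQ_0u)^2},\qquad u^T(\Sigma+\Psi)^{-1}u=(1+O(1/N))\,u^TQ_0u. \tag{18}$$
We may therefore keep only those $\Gamma$ for which $\gamma_2^0\le\gamma_1^0\le1-1/(2K)$.

The key potential weights $Q_k^2$ by the variance that remains to be spent:
$$x_k=1-\frac aN\operatorname{tr}(R_kQ_k^2)\le1,\qquad x_0=1-\gamma_2^0 .$$
The matrix $R_k$ is predictable. Lemma 1 with $U=R_k$ and $V=aI/N$ gives
$$1-x_k=(1-x_{k-1}-t_k)+t_k\operatorname{tr}(\Theta QR_kQ)+\nu_k .$$
However $\Theta$ depends on the past,
$$\operatorname{tr}(\Theta QR_kQ)\le\frac aN\operatorname{tr}(R_{k-1}Q^2)=1-x_{k-1}.$$
Hence $x_k\ge(1+t_k)x_{k-1}-\nu_k$.

Divide by the predictable product $P_k=\prod_{j\le k}(1+t_j)\ge1$ and sum. We obtain $1/P_k\ge x_k/P_k\ge1-\gamma_2^0-\eta$. Since $t_j=O(1/N)$, it follows that w.o.p.
$$\exp\Big(\sum_{j\le k}t_j\Big)\le\frac{1+\eta}{1-\gamma_2^0},\qquad k\le\min(\tau,N). \tag{19}$$

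We now check that $\tau=\infty$ w.o.p. The martingale $\operatorname{tr}Q_k$ has increments $\prec N^{-1/2}$. So (10) gives
$$\ell_k\le\frac aN\operatorname{tr}Q_{k-1}+\eta\le\gamma_1^0+O(\eta)<1-1/B .$$
Lemma 2(a) with $V=I$, together with (19) and $\operatorname{tr}Q_0^2\le N$, gives $\operatorname{tr}Q_k^2\le3KN$. Lemma 2(c) gives $\|Q_k\|<b$. Thus no condition in (11) can fail at time $\tau$.

Finally, Lemma 2(a) with $V=uu^T$ and (19) give
$$\|Q_Nu\|^2\le\frac{1+\eta}{1-\gamma_2^0}\|Q_0u\|^2 .$$
Combining this with (17), (18) and $\Sigma\preceq I$ proves (7). ∎

### 5.5. Proof of Theorem 2

Take $\Gamma=\Sigma$ and rescale $u$ to unit length. Then $Q_0=I$, $\operatorname{tr}\Theta_k=Mw_k$ and $s_k=u^T\Theta_ku$. Also $M=\sum_kMw_k\le N$.

Since $\Theta_k$ is nonrandom, $j\mapsto\operatorname{tr}(\Theta_kQ_j)$ is a martingale. By (10), $\ell_k=Mw_k+O(\eta)<1-1/B$ w.o.p.

For a nonrandom symmetric $G$ with $\|G\|\le K$, define
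$$U_k=G-\sum_{j\le k}\operatorname{tr}(\Theta_jG)\,\Theta_j,\qquad \Delta_k(V)=\operatorname{tr}(U_kQ_kVQ_k)-\operatorname{tr}(GV).$$
Let $V$ range over $\{\Theta_1,\dots,\Theta_N,I/M,uu^T\}$. All these matrices have trace at most one. Note that $\Delta_0=0$ and
$$\operatorname{tr}(\Theta QU_kQ)=\operatorname{tr}(\Theta G)+\Delta_{k-1}(\Theta_k)+O(b^2/N).$$
Lemma 1 with $U=U_k$ therefore gives
$$\Delta_k(V)-\Delta_{k-1}(V)=\operatorname{tr}(\Theta QVQ)\,\Delta_{k-1}(\Theta_k)+\nu_k .$$
By Lemma 2(a), $\operatorname{tr}(\Theta QVQ)\le C_K/N$. The discrete Gronwall inequality yields $\max_V|\Delta_k(V)|\le\eta$ for $k\le\min(\tau,N)$.

First take $G=I$ and $V=I/M$. Then $U_k\succeq I/K$, so $\operatorname{tr}Q_k^2\le2KN$. With Lemma 2(c), this proves that $\tau=\infty$ w.o.p.

Next, $J$ has nonnegative entries and row sums $Mw_k\le1-1/K$. So $f=(I-J)^{-1}\mathbf 1$ has entries in $[1,K]$. Take $G=\sum_jf_j\Theta_j$. Then $\operatorname{tr}(\Theta_jG)=f_j-1$, so $U_N=I$. The choice $V=uu^T$ gives $\|Q_Nu\|^2=s^Tf+O(\eta)$. Now apply (17). ∎

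### 5.6. Proof of Theorem 3

*Upper bounds.* Part (a) is Theorem 1 with $\rho=0$.

For (b), the matrix $\operatorname{diag}(Mw)-J$ is a graph Laplacian, so $J\preceq\operatorname{diag}(Mw)$. Since $s=w=J\mathbf 1/M$,
$$s^T(I-J)^{-1}\mathbf 1=\frac{\mathbf 1^T(I-J)^{-1}\mathbf 1-N}M\le\frac1M\sum_k\Big(\frac1{1-Mw_k}-1\Big)=\sum_k\frac{w_k}{1-Mw_k}.$$
Theorem 2 gives the claim.

*Lower bounds.* We apply the diffuse prior argument for least squares (see [3]) to a market whose sectors are active at different times.

Let $x_k\in\mathbb R^{M-1}$ have entries $y_{k,1}-y_{k,i}$, for $i\ge2$. The return of any portfolio is $y_{k,1}-\hat\beta^Tx_k$ for some $\hat\beta$. Consider the models
$$y_{k,1}=\beta^Tx_k+\varepsilon_k,\qquad \varepsilon_k\sim N(0,w_k),\qquad x_k\sim N(0,\Lambda_k),$$
with all $\varepsilon_k,x_k$ independent and $\sum_k\Lambda_k=I$. The GMVP has return $\varepsilon_k$, and $\mathcal L=1+\|\hat\beta-\beta\|^2$.

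For (b), let the $j$th level set of $w$ have size $N_j$ and total weight $\omega_j$. Assign to it $M_j=\lfloor(M-1)\omega_j\rfloor$ coordinates of $x$. These have variance $1/N_j$ at its times and zero at all other times.

Let $f_j=(M-1)\omega_j-M_j$. There remain $r=\sum_jf_j$ coordinates. Give each of them variance $f_j/(rN_j)$ on the $j$th level set. Then $\operatorname{tr}\Lambda_k=(M-1)w_k$, so both profiles equal $w$. Condition (2) holds because $N_j\ge N/a$.

Set $\beta=0$ on the $r$ remaining coordinates, and give the other coordinates independent $N(0,\kappa)$ priors. Their posterior is Gaussian with covariance
$$S_\kappa=\bigoplus_{j:\,M_j>0}\big(\kappa^{-1}I+\mathcal W_j/\omega_j\big)^{-1}.$$
Here $\mathcal W_j$ is a standard $M_j\times M_j$ Wishart matrix with $N_j$ degrees of freedom.

By Anderson's inequality [20], a Gaussian measure gives a ball the most mass when the ball is centred at the mean. So for every rule, under the prior, $\mathcal L$ stochastically dominates $1+g^TS_\kappa g$, with $g$ an independent standard Gaussian vector. If all $M_j\le N_j$, this variable increases as $\kappa\to\infty$ to one with the law of
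$$1+\sum_j\omega_j\,\frac{\chi^2_{M_j}}{\chi^2_{N_j-M_j+1}} .$$
When $\max_kMw_k\le1-1/K$, chi-square concentration puts this within $\epsilon_N/2$ of (9) w.o.p. Choose $\kappa$ large. Some value of $\beta$ is then at least as unfavourable as the prior average.

If $\max_kMw_k\ge1+1/K$, then $M_j>N_j$ for some $j$. In that case $S_\kappa$ has the eigenvalue $\kappa$, and the minimax risk is infinite.

For (a), use the same construction with $w_k=1/n$ at $n=\lceil N/a\rceil$ times and $\Theta_k=0$ at all others. Condition (2) holds. If $aM/N\le1-1/K$, the lower bound is $n/(n-M)$, which is (8) up to $O(1/N)$. If $aM/N\ge1+1/K$, then $M-1>n$ and the minimax risk is infinite. ∎

### 5.7. Proof of Proposition 2

We let later covariances decide which earlier returns matter to the GMVP. The digit expansion used for this is the familiar threshold construction of online learning [21].

Write the returns as $y^{(1)}$, $y^{(2)}$ and $y^{(i)}=y^{(2)}+x^{(i)}$ for $i\ge3$. A portfolio returns $\pi y^{(1)}+(1-\pi)y^{(2)}+\sum_{i\ge3}v_ix^{(i)}$, with $\pi$ and the $v_i$ unconstrained. At every step, let $y^{(2)},x^{(4)},\dots,x^{(M)}$ be independent standard normal variables.

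Put $n=N/2$. For $k\le n$, let the $\sigma_k$ be independent, predictable and uniform on $\{1,2\}$. Let $g_k$ be conditionally $N(0,\sigma_k)$. Given $\mathcal F_k$-measurable labels $\chi_k\in\{0,1\}$, define
$$\theta_k=\sum_{j<k}\chi_jN^{-j},\qquad h_k=N^k(\theta_k,1)^T .$$
For $k\le n$, the pair $(y^{(1)},x^{(3)})$ equals $g_kh_k$. For $k>n$, it is conditionally Gaussian with covariance $\operatorname{diag}(1,0)+\kappa h_{n+1}h_{n+1}^T$.

Let $\Sigma'$ be the ICV of this pair, and let $f=(1,-\theta_{n+1})^T$. Then $f^Th_{n+1}=0$, while $f^Th_k=-\chi_k+O(1/N)$ for $k\le n$. As $\kappa\to\infty$,
$$\Sigma'^{-1}\to\frac{ff^T}V,\qquad V=n+\sum_{k\le n}\sigma_k(f^Th_k)^2=n+\sum_{k\le n}\sigma_k\chi_k+O(1).$$
The convergence is uniform over the finitely many values of $(\sigma,\chi)$.

Fix $\kappa$ so large that $\sigma_kh_k^T\Sigma'^{-1}h_k\le5/N$ for $k\le n$, and $V':=1/(\Sigma'^{-1})_{11}$ is within one of $V$. The covariance is constant over the second half of the day. Hence (2) holds with $a=5$ at all times. Optimizing over the $v_i$ gives
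$$\mathcal L\ge\big(\pi^2V'+(1-\pi)^2N\big)\Big(\frac1{V'}+\frac1N\Big). \tag{20}$$

We compare two models. In the first, $\chi_k=\sigma_k-1$. In the second, $\chi_k$ is drawn with fresh randomness as a Bernoulli variable with mean $q_k=P(\sigma_k=2\mid g_k)$. The sequence $(g_k,\chi_k)$ has the same law in both models. So do the returns, and so does the chosen $\pi$.

However, $E\sigma_k\chi_k=1$ in the first model, while $E\sigma_k\chi_k=\frac12+Eq_k^2<1$ in the second. Thus $V'/N$ converges in probability to two different constants. The two limits of the right side of (20) attain their minimum value one at different values of $\pi$. Their maximum is therefore at least $1+2\delta_0$ for all $\pi$, for some absolute $\delta_0>0$. In one of the two models, $P(\mathcal L\ge1+\delta_0)\ge\frac12-o(1)$. ∎
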